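# Distributed Balanced Clustering for Any Number of Clusters via Relay Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced clustering asks for a partition of $n$ points of a metric space into at most $k$ clusters of at most $L$ points each, minimizing the $\ell_p$ norm of the distances to the cluster centers. Bateni, Bhaskara, Lattanzi and Mirrokni solved this problem in MapReduce using mapping coresets. Their algorithms need $k<n^{1/2-\epsilon}$ and, except for $k$-center, open up to $2k$ clusters.

We remove both restrictions at once. For every $k$, $L$ and $p\in[1,\infty]$, and every metric of polynomial aspect ratio, we give a randomized $O((\log k)^{1/p})$-approximation that violates neither constraint. It takes $O(\log n)$ rounds on polynomially many machines with memory $n^\delta$, for any fixed $\delta>0$. The ratio is constant when $p\ge\log\log k$. Assuming the one-cycle versus two-cycles conjecture, the number of rounds is optimal for every fixed $p>1$ and small enough $\delta$, even for ratio $n^{1-1/p-\epsilon}$ in $\mathbb R^3$. The main tool is the *relay graph*, which reduces every $\ell_p$ objective to the $k$-median objective with a loss independent of $p$.

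## 1 Introduction

A common reason to bound cluster sizes is that each cluster must fit on one machine. With $n$ points and machines of memory $n^\delta$, this calls for at least $n^{1-\delta}$ clusters. For small $\delta$, no machine can store even the list of centers.

Bateni et al. [3] gave the first distributed algorithms with approximation guarantees for balanced clustering. They move the points onto $\tilde O(k)$ locations, solve the resulting weighted instance on one machine, and map the answer back. They concluded that capacities may obstruct approximation but do not obstruct parallelization. Their method cannot decide whether this stays true when $k$ exceeds the memory of a machine, since a coreset has at least $k$ points.

For large $k$ there is a new difficulty. Suppose that one region has a point too many and the only free place is far away. When $p>1$, sending the point there directly can be much more expensive than passing one point from each cluster to the next along a long chain. An algorithm must find such chains, and must also decide where its $kL-n$ free places should be.

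### 1.1 Our contributions

We show that all of this can be done in $O(\log n)$ rounds, for any $k$, without violating $k$ or $L$ (Theorem 4). We also show that, for fixed $p>1$ and small local memory, $\Omega(\log n)$ rounds are necessary under a standard conjecture (Theorem 14). In contrast, Euclidean $k$-means without capacities has a constant approximation in constant rounds [6]. So, under the conjecture, exact balance does obstruct parallelization when $k$ is large, and its price is $\Theta(\log n)$ rounds.

| Objective | Range of $k$ | Clusters | Ratio | Rounds | Source |
|---|---|---|---|---|---|
| $k$-center | $k<n^{1/2-\epsilon}$ | $k$ | $O(1)$ | $O(1)$ | [3] |
| $\ell_p$ | $k<n^{1/2-\epsilon}$ | $2k$ | $O(p)$ | $O(1)$ | [3] |
| $k$-center | any | $k$ | $O(1)$ | $O(\log n)$ | Theorem 4 |
| $\ell_p$ | any | $k$ | $O((\log k)^{1/p})$ | $O(\log n)$ | Theorem 4 |
| $\ell_p$, fixed $p>1$ | $k=n/2$ | $k$ | $n^{1-1/p-\epsilon}$ | $\Omega(\log n)$ | Theorem 14 |

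Table 1: Our upper bounds assume polynomial aspect ratio and use polynomially many machines. The last row is a conditional lower bound for small local memory.

There are two limitations. For fixed finite $p$ our ratio is not constant, although for $p=1$ it matches the best published sequential ratio that respects both constraints. Also, the total memory is polynomial rather than near-linear. For $k$-center we give a second, much lighter algorithm, which runs in near-linear sequential time on graph metrics (Theorem 13).

**Techniques.** Tree embeddings preserve expected distances but not their $p$-th powers. We therefore embed a different metric: shortest paths in a graph whose edge lengths are already $p$-th powers. A path is useful only if a chain of exchanges can imitate it, so we allow long paths to pass only through *hubs*, which have $2L$ points nearby. The other points hang from the hubs in trees of constant depth.

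The first task is to show that this restricted graph still has a cheap solution with $k$ centers. We free some centers of the optimum by merging small clusters, and show that they suffice to serve the sparse regions locally. The second task is to turn paths into exchanges without overloading a hub. We move the flow onto a forest and reposition the centers so that every edge carries fewer than $L$ points.

### 1.2 Related work

**Coresets.** Stronger summaries for capacitated clustering have followed [3], including the streaming coresets of Esfandiari, Mirrokni and Zhong [10] and the recent construction of Prabhu et al. [24]. All have size at least $k$. The bottom layer of our relay graph moves points at low cost, as a mapping coreset does, but it is never collected on one machine.

**Distributed clustering.** For $k$ larger than the local memory, Czumaj et al. [6] obtain constant approximations for uncapacitated Euclidean $k$-median and $k$-means in constant rounds. Epasto et al. [8] treat lower bounds on cluster sizes, using nearest-neighbor radii like our $h_m$. Our radius $\rho$ is a truncated form of the radius of Mettu and Plaxton [21]. Reductions from the cycle conjecture to geometric clustering appear in [25].

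**Capacitated clustering.** Sequential constant approximations for $k$-center use flows or linear programming [15, 2]. The idea of passing remainders along a tree is due to this line of work. For $k$-median, a folklore algorithm based on tree embeddings [11] has ratio $O(\log k)$; see [1]. Section 5.1 is a parallel version of it. Constant ratios are known with $(1+\epsilon)k$ centers, for $k$-median [17, 7] and recently for every fixed $p$ [4]. They are also known for $k$-median and $k$-means in time exponential in $k$ [1, 5].

### 1.3 Organization

Section 2 fixes notation. Section 3 describes the framework and derives the main theorem from three components. Section 4 constructs and analyzes relay graphs. Section 5 solves the resulting median problem and gives the algorithm for graph metrics. Section 6 proves the lower bound.

## 2 Preliminaries

Let $(V,d)$ be a metric on $n$ points whose nonzero distances lie in $[1,\Delta]$, where $\Delta=n^{O(1)}$. We write $B(v,t)$ for the closed ball of radius $t$ around $v$, and read $\log k$ as $\max\{1,\log_2 k\}$.

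**Definition 1** (Balanced clustering). *A balanced clustering $\mathcal C$ partitions $V$ into at most $k$ clusters of size at most $L$, each with a center in $V$. If $o_v$ is the center of the cluster of $v$, the cost of $\mathcal C$ is $P(\mathcal C)^{1/p}$, where $P(\mathcal C)=\sum_v d(v,o_v)^p$. For $p=\infty$ the cost is $\max_v d(v,o_v)$.*

We let $Z$ be the minimum of $P(\mathcal C)$. We assume $k<n\le kL$ and $L\le n$, so that $1\le Z\le n\Delta^p$.

Clusters may share a center. Replacing each center by the nearest member of its cluster at most doubles every distance, so our results also hold if centers must belong to their clusters.

For $p\ge\log_2 n$, all $\ell_p$ norms on $\mathbb R^n$ agree within a factor of 2. In Sections 3 to 5.1 we therefore assume $p\le\log_2 n$. We write $A\lesssim B$ if $A\le c^pB$ for an absolute constant $c$. In particular, $(a_1+\dots+a_j)^p\lesssim\sum_i a_i^p$ for $j=O(1)$ nonnegative terms.

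**The model.** We use the massively parallel form of the MapReduce model [14, 13]. There are $n^{O(1)}$ machines, and each can store, send and receive $O(n^\delta)$ words per round, for a fixed $\delta>0$. The distance matrix is spread over the machines. Arithmetic, including taking $p$-th powers, has unit cost. We use the following known facts.

- Sorting, prefix sums and min-plus matrix products take $O(1)$ rounds [13]. Shortest paths, Euler tours, list ranking and maximal independent sets [18] take $O(\log n)$ rounds, the last with high probability.
- For any metric $D$ on $N$ points there is a random ultrametric $D'\ge D$ with $\mathbb E\,D'(x,y)\le O(\log N)D(x,y)$ and $\max D'=O(\max D)$ [11]. To sample it, each point finds, at each scale, the first point of a random order within a given radius. This takes $O(1)$ rounds.
- Minimum-weight perfect matching with polynomially bounded integer weights is in $\mathrm{RNC}^2$ [22]. It therefore takes $O(\log n)$ rounds, since $O(1)$ rounds can evaluate $\Omega(\log n)$ layers of a bounded fan-in circuit (see [12]).

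## 3 Our framework

**Definition 2** (Relay graph). *Let $N_0=V$ and $N_1,\dots,N_6\subseteq V$. Form a graph $\Gamma$ with a separate node for each point of each $N_i$.*

- *For $i<6$, a* lower edge *joins each node of $N_i$ to a nearest point of $N_{i+1}$, its parent.*
- *The nodes of $H=N_6$ are the* hubs, *and an* upper edge *joins every two hubs.*

*An edge $e$ between points $x$ and $y$ has* span *$d(e)=d(x,y)$ and* length *$\ell(e)=d(e)^p$. The tree below a hub is its* cell. *We call $\Gamma$ a relay graph if $|H|=1$, or if the cell of each hub $x$ contains $2L$ points of $N_0$ within distance $d(x,H\setminus\{x\})$ of $x$.*

Note that $|H|\le k$. Let $v_i$ be the ancestor in $N_i$ of $v\in V$, and let $d_\Gamma$ be the shortest-path metric on $V$ under the lengths $\ell$. The *median problem* of $\Gamma$ is balanced clustering in $(V,d_\Gamma)$ with exponent 1 and the same $k$ and $L$. Its optimum is $\mathrm{Med}(\Gamma)$.

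### 3.1 Clustering via relay graphs

The first two theorems let us pass to the median problem and back.

**Theorem 1.** *Given $\lambda>0$, a random relay graph $\Gamma_\lambda$ can be built in $O(\log n)$ rounds. For some power of two $\lambda\in[1/n,\,2^{p+1}n\Delta^p]$, we have $\mathrm{Med}(\Gamma_\lambda)\lesssim Z$ with probability at least $1/2$.*

**Theorem 2.** *Given a relay graph and a solution of cost $X$ to its median problem, one can find in $O(\log n)$ rounds, with probability at least $1/2$, a balanced clustering $\mathcal C$ with $P(\mathcal C)\lesssim X$.*

**Remark.** Together these turn an $\alpha$-approximation for the median problem into an $O(\alpha^{1/p})$-approximation for the $\ell_p$ objective. The hidden constant does not depend on $p$.

**Theorem 3.** *Given a relay graph $\Gamma$, one can find in $O(\log n)$ rounds, with probability at least $1/2$, a solution to its median problem of cost $\lesssim(\log k)\,\mathrm{Med}(\Gamma)$.*

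### 3.2 Relay graphs for clustering in MapReduce

The algorithm runs the following steps $O(\log n)$ times for each of the $O(p\log n)$ values of $\lambda$, with all runs in parallel.

1. Build $\Gamma_\lambda$ by Theorem 1.
2. Solve its median problem by Theorem 3.
3. Convert the solution to a clustering by Theorem 2.

It returns the cheapest balanced clustering found. For the right $\lambda$, each run gives $P(\mathcal C)\lesssim Z\log k$ with probability at least $1/8$. Taking $p$-th roots proves our main theorem.

**Theorem 4.** *Fix $\delta>0$. For every metric of polynomial aspect ratio, all $k,L$ with $kL\ge n$, and every $p\in[1,\infty]$, an $O((\log k)^{1/p})$-approximate balanced clustering can be computed with high probability in $O(\log n)$ rounds, on $n^{O(1)}$ machines of memory $O(n^\delta)$. The constant in the ratio is absolute.*

**Corollary 5.** *In the same setting, balanced $k$-median and balanced $k$-means (the sum of squared distances) have $O(\log k)$-approximations. Balanced $k$-center, and balanced $\ell_p$ clustering with $p\ge\log\log k$, have $O(1)$-approximations.*

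## 4 Relay graphs and analysis

### 4.1 Constructing the relay graph

Let $r:V\to\mathbb R_{\ge0}$ and $a\ge1$. An *$(a,r)$-net* is a set $N\subseteq V$ such that

- $d(x,y)>a\max\{r(x),r(y)\}$ for distinct $x,y\in N$, and
- $d(v,N)\le4a\,r(v)$ for all $v\in V$.

**Lemma 6.** *An $(a,r)$-net can be found in $O(\log n)$ rounds.*

*Proof.* Call $v$ *minimal* if no $u$ has $r(u)<r(v)/2$ and $d(u,v)\le a\,r(v)$. Let $N$ be a maximal set of minimal points that satisfies the separation condition. This is one independent set computation.

From any $v$, repeatedly moving to a witness of non-minimality reaches a minimal $u$ with $r(u)\le r(v)$ and $d(u,v)\le2a\,r(v)$. If $u\notin N$, some $x\in N$ has $d(u,x)\le a\max\{r(u),r(x)\}$. Minimality of $x$ gives $r(x)\le2r(u)$, so $d(v,x)\le4a\,r(v)$. □

Let $h_m(v)$ be the least $t$ with $|B(v,t)|\ge m$, and put $h_m=\Delta$ if $m>n$. Write $h=h_{L/4}$ and define
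$$\rho(v)=\min\{t\ge0:\ |B(v,t)|\ge L/4\ \text{ or }\ |B(v,t)|\,t^p\ge\lambda\}.$$
All these functions are 1-Lipschitz, because $B(u,t+d(u,v))\supseteq B(v,t)$. Also $\rho\le h$.

**The first layer.** Say that distinct points $u,v$ *conflict* if $d(u,v)\le\max\{\rho(u),\rho(v)\}/200$. This implies $d(u,v)\le\rho(u)/100$. Order $V$ uniformly at random and select every point that precedes all points it conflicts with. Extend the selection to a maximal conflict-free set $T=N_1$. Then
$$d(v,T)\le\rho(v)/100\quad\text{for all } v. \tag{1}$$

**The other layers.** Let $S=N_2$ be an $(8,\rho)$-net. Let $N_3,N_4,N_5$ be $(8,h_m)$-nets for $m=L/4,\ L/2,\ L$ respectively. With $K=33^5$, let $H=N_6$ be a $(4K+2,h_{2L})$-net. This defines $\Gamma=\Gamma_\lambda$.

**Lemma 7.** *$\Gamma$ is a relay graph.*

*Proof.* If $2L>n$ there is one hub. Otherwise put $g=h_{2L}$. For $i\le4$ we have $d(u_i,u_{i+1})\le32g(u_i)$, hence $g(u_{i+1})\le33g(u_i)$. It follows that $d(u,u_5)\le Kg(u)$.

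Let $x$ be a hub and $u\in B(x,g(x))$. Then $g(u)\le2g(x)$, so $d(u_5,x)\le(2K+1)g(x)$. Every other hub is more than $(4K+2)g(x)$ from $x$, so $u_6=x$. The ball thus supplies the required $2L$ points. □

**Lemma 8.** *Let $u,v\in V$ and $c=d(u,v)+d(u,T)$.*

1. *If $u_2=v_2$, then $d_\Gamma(u,v)\lesssim c^p$.*
2. *If $u_2\ne v_2$, then $d(u,u_2)$ and $\rho(u_2)$ are $O(c)$, and $d_\Gamma(u,v)\lesssim c^p+h(u_2)^p$.*

*Proof.* Climb from $u$ and from $v$ until the ancestors meet, using the upper edge $u_6v_6$ if they never do. This path has at most 13 edges, and we bound their spans.

The edges into $N_1$ have span at most $c$. If $u_1\ne v_1$, these points do not conflict, so $\rho(u_1),\rho(v_1)\le200\,d(u_1,v_1)=O(c)$. The edges into $N_2$ then have span $O(c)$. This proves part 1.

If $u_2\ne v_2$, then $\rho(u_2)\le d(u_2,v_2)=O(c)$. Put $c'=c+h(u_2)$. Since $h(v_2)=O(c')$, the edges into $N_3$ have span $O(c')$.

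Now let $3\le i\le5$, let $m$ be the threshold of $N_i$, and suppose $u_i\ne v_i$ with $d(u_i,v_i)=O(c')$. The balls $B(u_i,h_m(u_i))$ and $B(v_i,h_m(v_i))$ are disjoint, so $h_{2m}(u_i),h_{2m}(v_i)\le2d(u_i,v_i)$. Hence the next two edges have span $O(c')$, and $d(u_{i+1},v_{i+1})=O(c')$. Part 2 follows. □

### 4.2 Comparing costs

We first choose $\lambda$, together with a clustering that has centers to spare. This clustering is used only in the analysis. Call a cluster *small* if it has at most $L/2$ points.

**Lemma 9.** *There are an integer $0\le t<k$, a power of two $\lambda$, and a balanced clustering $\mathcal C$ with at most $k-t$ clusters, $t$ of which are called merged, such that:*

1. *$P(\mathcal C)\le2^pZ<(t+1)\lambda\le2^{p+1}Z$.*
2. *Distinct unmerged small clusters $C,C'$ with centers $o,o'$ satisfy $|C|\,d(o,o')^p>\lambda/2^{p+1}$.*

*Proof.* In an optimal clustering, give each pair of small clusters the price $\min\{|C|,|C'|\}\,d(o,o')^p$. Repeatedly pick a cheapest pair disjoint from those already picked. Let the prices be $\mu_1\le\mu_2\le\cdots$, with $\mu_i=\infty$ once no pair remains. Let $t\ge0$ be least such that $\mu_{t+1}>Z/(t+1)$. By minimality, $\mu_1+\dots+\mu_t\le Z$.

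Merge each of the first $t$ pairs, keeping the center of the larger cluster. Then $P(\mathcal C)\le2^{p-1}(Z+\sum_{i\le t}\mu_i)\le2^pZ$. Choose $\lambda$ to satisfy part 1. Every remaining pair has price at least $\mu_{t+1}>Z/(t+1)\ge\lambda/2^{p+1}$. □

This $\lambda$ lies in the range stated in Theorem 1. Fix $t$, $\lambda$ and $\mathcal C$, and put
$$c(v)=d(v,o_v)+d(v,T).$$

**Lemma 10.** $\mathbb E\sum_vc(v)^p\lesssim Z$.

*Proof.* Call a cluster $C$ with center $o$ *tight* if
$$|C|\,\rho(o)^p>2\cdot32^p\sum_{v\in C}d(v,o)^p.$$
In that case $\rho(o)>0$, and more than half of $C$ lies in $W_C=B(o,\rho(o)/32)$. Thus $|C|<2|W_C|\le2|B(o,\rho(o)/2)|$. The definition of $\rho$ now shows that $C$ is small and that
$$|C|\,\rho(o)^p<2^{p+1}\lambda. \tag{2}$$

Call $C$ *special* if it is tight and unmerged. The other clusters satisfy
$$\sum_{C\text{ not special}}|C|\,\rho(o)^p\le2\cdot32^pP(\mathcal C)+t\,2^{p+1}\lambda\lesssim Z. \tag{3}$$
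By (2), Lemma 9(2) and $4^{p+1}\le16^p$, the centers of distinct special clusters satisfy $d(o,o')>\max\{\rho(o),\rho(o')\}/16$. In particular, their balls $W_C$ are disjoint.

Let $C$ be special with center $o$, and let $u\in W_C$. If the cluster of $u$ is special, this separation gives $d(u,o)\le d(u,o_u)$. Otherwise,
$$d(u,o)\le\rho(o)/32\le\rho(u)\le d(u,o_u)+\rho(o_u).$$
Together with (3), this yields
$$\sum_{C\text{ special}}\ \sum_{u\in W_C}d(u,o)^p\lesssim Z. \tag{4}$$

Now let $u$ be the first point of $W_C$ in the random order. We claim that $d(o,T)\le d(o,u)$. If $d(u,o)>\rho(o)/64$, this follows from (1). Otherwise, every point that conflicts with $u$ is within $\rho(u)/100\le\rho(o)/64$ of $u$. All such points lie in $W_C$, so $u\in T$, and the claim holds again.

Since $u$ is uniform in $W_C$ and $|C|<2|W_C|$, we get
$$\mathbb E\,|C|\,d(o,T)^p\le2\sum_{u\in W_C}d(u,o)^p.$$
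Using (4) for the special clusters, and (1) and (3) for the rest, we obtain $\mathbb E\sum_vd(o_v,T)^p\lesssim Z$. Finally, $c(v)\le2d(v,o_v)+d(o_v,T)$. □

It remains to pay for the terms $h(u_2)^p$ in Lemma 8. This is where we use the $t$ spare centers.

**Lemma 11.** *For every outcome of the construction, $\mathrm{Med}(\Gamma)\lesssim\sum_vc(v)^p$.*

*Proof.* Call $s\in S$ *light* if $h(s)>4\rho(s)$. A light $s$ has $|B(s,\rho(s))|\,\rho(s)^p\ge\lambda$. If no center of $\mathcal C$ is within $2\rho(s)$ of $s$, this ball contributes at least $\lambda$ to $P(\mathcal C)$. These balls are disjoint, so by Lemma 9(1) there are at most $t$ such points $s$. Open an empty cluster at each of them. There are still at most $k$ clusters.

Each light $s$ now has a cluster whose center $o$ is within $2\rho(s)$. Fix one and call it the *home* of $s$. We have $\rho(o)\le3\rho(s)$, so (1) gives $d(o_1,s)<3\rho(s)$. The separation of $S$ then gives $o_2=s$. In particular, different light points have different homes.

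Say that $v$ is *crossing* if its current center $o$ has $o_2\ne v_2$. While there is a crossing $v$ such that $v_2$ is light and its home has room, move $v$ to that home. A moved point is no longer crossing, so it never moves again. By Lemma 8(2), its distance to its new center is at most $d(v,v_2)+2\rho(v_2)=O(c(v))$.

At the end, every $v$ is within $O(c(v))$ of its center. By Lemma 8 it suffices to prove
$$\sum_{v\text{ crossing}}h(v_2)^p\lesssim\sum_vc(v)^p.$$

Let $v$ be crossing and put $s=v_2$. If $s$ is not light, or if $d(v,s)\ge h(s)$, then Lemma 8(2) gives $h(s)=O(c(v))$.

In the remaining case, $s$ is light, its home is full, and $d(v,s)<h(s)$. Fewer than $L/4$ points are this close to $s$, so together they contribute at most $(L/4)h(s)^p$. For the same reason, more than $3L/4$ members $u$ of the home have $d(u,s)\ge h(s)$. Each of them is at least $h(s)-2\rho(s)\ge h(s)/2$ from its center, so $h(s)=O(c(u))$. Thus $L\,h(s)^p\lesssim\sum_{u\in\text{home}}c(u)^p$. Summing over the disjoint homes finishes the proof. □

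Theorem 1 follows from Lemmas 6, 7, 10 and 11 and Markov's inequality.

### 4.3 Moving the flow onto a forest

We turn to Theorem 2. Take a median solution of cost $X$, adding empty clusters so that it has exactly $k$ centers. Since $k<n$, we have $X>0$. Route each point to its center along a simple shortest path.

At each center that serves $j$ points, place $L-j$ dummy points. We call the $kL$ real and dummy points *units*. They all sit at nodes of $N_0$. For an edge $e$ of a rooted spanning tree of $\Gamma$, let $m(e)$ be the number of units below $e$. Let $\|m\|$ denote the distance from $m$ to the nearest multiple of $L$.

**Lemma 12.** *In $O(\log n)$ rounds one can find, with high probability, a spanning tree $F$ of the hubs such that $F$ and the lower edges together satisfy $\sum_e\ell(e)\|m(e)\|\le3X$.*

*Proof.* For a lower edge $e$, the number $m(e)$ is congruent modulo $L$ to the number of real points below $e$ minus the number served below $e$. So $\|m(e)\|$ is at most the number of paths through $e$, and the lower edges contribute at most $X$.

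For a hub $x$, let $q(x)$ be the number of real points in its cell minus the number served there. The number of units in the cell is congruent to $q(x)$. The upper parts of the paths form an integer flow with net outflow $q$, total supply at most $n$, and cost at most $X$. We find a flow $f$ for $q$ that has cost at most $2X$ and is supported on a forest.

Delete the upper edges longer than $X$. Give both orientations of each remaining edge the cost $\gamma(e)=\lceil n^2\ell(e)/X\rceil$. The given flow has $\gamma$-cost at most $2n^2$, so a $\gamma$-optimal flow has $\ell$-cost at most $2X$.

Under positive costs, an optimal flow has no directed cycle. Its entries are then at most $n$, and their sum is at most $n^2$. Replace each arc cost by $n^8\gamma(e)+\xi(e)$, where the $\xi(e)$ are independent and uniform in $\{0,\dots,n^5\}$. An optimal integer flow for these costs is still $\gamma$-optimal.

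This flow is unique with probability at least $1-n^{-2}$, by the isolation argument of [22, 16]. Indeed, fix all perturbations but $\xi(e)$. The optimum is a concave function of $\xi(e)$ with slopes in $\{0,\dots,n\}$, so at most $n$ values of $\xi(e)$ leave the flow on $e$ undetermined. Now take a union bound over the arcs.

A unique optimum $f$ has no cycle in its support, since pushing one unit around the cycle in either direction would give two flows of optimal average cost. To compute $f$, find all shortest paths, take a minimum-weight perfect matching of unit supplies to unit demands, and add up the corresponding paths.

Extend the support of $f$ to a spanning tree $F$. For $e\in F$, the sum of $q$ on one side of $e$ is $\pm f(e)$. Hence $\|m(e)\|\le|f(e)|$, and $F$ contributes at most $2X$. □

### 4.4 Wrapping up

*Proof of Theorem 2.* Start with the tree of Lemma 12, rooted at a hub. Insert an edge of span zero between each hub and its cell, so that each cell is the subtree below a single edge.

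**Choosing centers.** We use systematic sampling [19]. List the units in depth-first order and choose $\theta$ uniformly modulo $L$. Open a center at the location of each unit whose position is congruent to $\theta$. This opens exactly $k$ centers, and we give each $L$ *seats*.

Let $\varphi(e)$ be the number of units below $e$ minus the number of seats below $e$. The units below $e$ are consecutive in the list. So, with $r=m(e)\bmod L$, we have $\varphi(e)=r-L$ with probability $r/L$, and $\varphi(e)=r$ otherwise. Therefore
$$|\varphi(e)|<L,\qquad\mathbb E|\varphi(e)|=\frac{2r(L-r)}L\le2\|m(e)\|. \tag{5}$$

View $\varphi$ as a flow from units to seats. At each node, pair the incoming flow with the outgoing flow, and follow the pairings by list ranking. Each unit obtains a *route* to its own seat, and exactly $|\varphi(e)|$ routes use $e$, all in the same direction. By (5) and Lemma 12, the total length $Y$ of the routes satisfies $\mathbb EY\le6X$.

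**Choosing relays.** A unit is *stationary* if its route stays in its cell, and is a *traveler* otherwise. A stationary route has at most 12 edges, and the route of a traveler uses an edge of $F$. If there is only one hub, all units are stationary.

Let $e$ be the edge of $F$ from a hub $x$ to its parent. By Definition 2, the cell of $x$ has $2L$ points within $d(e)$ of $x$. By (5), fewer than $L$ units leave the cell, so more than $L$ of these points are stationary. Also by (5), fewer than $L$ travelers use $e$. Give each of these travelers a different one of those stationary points as its *relay* on $e$. Each hub has at most one parent edge, so no point is a relay twice.

**Exchanging seats.** Consider a traveler $u$ that uses the edges $e_1,\dots,e_j$ of $F$ in this order. Let its relays be $b_1,\dots,b_j$, and let its seat be at $w$. Let $\sigma(b)$ be the original seat of $b$. We give $u$ the seat $\sigma(b_1)$, give $b_i$ the seat $\sigma(b_{i+1})$ for $i<j$, and give $b_j$ the seat of $u$.

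Different travelers permute disjoint sets of seats, so all exchanges can be made at once. Since $b_i$ is within $d(e_i)$ of one end of $e_i$, it is within $2d(e_i)$ of both ends. Hence
$$\begin{aligned}
d(u,\sigma(b_1))&\le d(u,u_6)+2d(e_1)+d(b_1,\sigma(b_1)),\\
d(b_i,\sigma(b_{i+1}))&\le2d(e_i)+2d(e_{i+1})+d(b_{i+1},\sigma(b_{i+1})),\\
d(b_j,w)&\le2d(e_j)+d(w_6,w).
\end{aligned}$$

Stationary units that are not relays keep their seats. In every case, the distance from a unit to its final seat is at most a sum of $O(1)$ spans of edges on routes. Each occurrence of an edge on a route appears in $O(1)$ of these sums. The sum of the $p$-th powers of the final distances is therefore $\lesssim Y$.

Discarding the dummies leaves a balanced clustering, and Markov's inequality completes the proof. □

## 5 Solving the median and center problems

### 5.1 The median problem of a relay graph

The sequential algorithm in [1] runs a dynamic program on a tree. We use an ultrametric, on which the objective is convex in the numbers of centers, so that sorting replaces the dynamic program.

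*Proof of Theorem 3.* Compute the shortest-path metric $D$ on the hubs and embed it in a random ultrametric $D'$. For distinct $u,v\in V$, let $U(u,v)$ be the maximum of $D'(u_6,v_6)$ and the lengths of the lower edges that separate $u$ from $v$.

This is the minimax path distance in $\Gamma$ when upper edges have lengths $D'$, so it is an ultrametric. It satisfies
$$d_\Gamma(u,v)\le13\,U(u,v),\qquad\mathbb E\,U(u,v)\le O(\log k)\,d_\Gamma(u,v).$$
Round $U$ up to powers of $2^p$. It remains an ultrametric, and takes values $0=w_0<w_1<\dots<w_r$ with $r=O(\log n)$. By Markov's inequality, it suffices to solve the median problem for the rounded $U$ exactly.

Let $\mathcal A_i$ be the partition of $V$ into classes of the relation $U\le w_i$. Suppose that each class $A$ contains $z(A)$ centers. At least $(|A|-Lz(A))^+$ of its points are served outside $A$, so every assignment costs at least
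$$\Psi(z)=\sum_{i<r}(w_{i+1}-w_i)\sum_{A\in\mathcal A_i}\bigl(|A|-Lz(A)\bigr)^+.$$
This bound is attained by processing the levels upward and matching, in each class, as many unassigned points as possible to free seats.

It remains to minimize $\Psi$ subject to $z(V)=k$. For a class $A$ and $0\le j\le k$, let $G_A(j)$ be the least total of the terms of $A$ and its descendants when $z(A)=j$. Then $G_A$ is the term of $A$, which is convex in $j$, plus the min-plus convolution of the functions of its children.

The convolution of convex sequences is convex, and its differences are obtained by sorting their differences together. By induction every $G_A$ is convex, and each level takes $O(1)$ rounds. A downward pass recovers $z$, and an upward pass finds the assignment. □

### 5.2 A near-linear time algorithm for $k$-center

For $p=\infty$, neither flows nor embeddings are needed. This lets us handle graph metrics without a distance oracle, a case that [3] sets aside.

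**Theorem 13.** *Let $d$ be the metric of a connected graph with $m$ edges and polynomially bounded positive integer lengths. A 14-approximation for balanced $k$-center can be found in expected sequential time $\tilde O(m)$. The ratio is 28 if centers must belong to their clusters.*

*Proof.* Given an integer $r$, choose a maximal set of sites with pairwise distances greater than $4r$. Assign each point to a nearest site. The *region* of a site $s$ contains $B(s,2r)$ and lies in $B(s,4r)$.

Call a region *large* if it has at least $L$ points. Make each of the $b$ other regions a cluster. Link two large regions if they contain points at distance at most $2r$. Let $Q_1,Q_2,\dots$ be the point sets of the resulting components.

Root a spanning tree of each component. Each non-root region passes some of its own points to its parent. Their number is the number of points in its subtree, reduced modulo $L$. Every non-root region then holds a multiple of $L$ points, and every point is within $14r$ of the site that holds it. Splitting the holdings into groups of at most $L$ gives
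$$b+\sum_i\lceil|Q_i|/L\rceil$$
clusters in total, each of radius at most $14r$.

If $r$ is at least the optimal radius, this number is at most $k$. An optimal cluster has diameter at most $2r$, so it meets at most one $Q_i$. Moreover, the optimal cluster that contains the site of a region that is not large lies inside that region. These are $b$ further clusters.

Binary search finds an $r$ that gives at most $k$ clusters while $r-1$ does not. This $r$ is at most the optimal radius.

The sites take expected time $\tilde O(m)$ to find [9], and the regions take one run of Dijkstra's algorithm. For the links we follow [20]. Find, for each vertex $u$, a nearest point $\pi(u)$ in a large region. For each edge $uv$ of length $l$, link the regions of $\pi(u)$ and $\pi(v)$ if $d(u,\pi(u))+l+d(v,\pi(v))\le2r$. Every such link is valid. Every edge on a path of length at most $2r$ between large regions passes this test, so the components are the same. □

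## 6 A lower bound on the number of rounds

The *cycle conjecture* (see [23, 25]) states that distinguishing one cycle on $N$ vertices from two cycles on $N/2$ vertices requires $\Omega(\log N)$ rounds, on polynomially many machines of memory $N^{1-\Omega(1)}$.

**Theorem 14.** *Assume the cycle conjecture. For every fixed $p\in(1,\infty]$ and $0<\epsilon<1-1/p$ there is a $\delta>0$ with the following property. Any algorithm that computes an $n^{1-1/p-\epsilon}$-approximate balanced clustering with high probability, on polynomially many machines of memory $O(n^\delta)$, needs $\Omega(\log n)$ rounds. This holds for points in $\mathbb R^3$ with $L=2$ and $k=n/2$.*

*Proof.* Number the vertices and the edges of the input graph from 1 to $N$. Fix an integer $c>2/\epsilon$ and put $\Lambda=N^c$. Draw vertex $i$ as the segment from $(i\Lambda,0,0)$ to $(i\Lambda,N\Lambda,0)$. Draw edge $j=\{a,b\}$ as the polygonal path through
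$$(a\Lambda,j\Lambda,0),\quad(a\Lambda,j\Lambda,\Lambda),\quad(b\Lambda,j\Lambda,\Lambda),\quad(b\Lambda,j\Lambda,0).$$
Take every integer point $x$ of the drawing, together with its twin $x+(\frac12,\frac12,\frac12)$. To test whether vertices 1 and $i\ne1$ are connected, add the two points $(\Lambda,-1,0)$ and $(i\Lambda,-1,0)$.

The instance has $n=\Theta(N^{c+2})$ points and polynomial aspect ratio, and it can be built in $O(1)$ rounds. Points that come from different components are at least $\Lambda-1$ apart.

Suppose that 1 and $i$ are connected. Take a simple path of unit steps through the drawing from one added point to the other. Pair the first added point with its successor, and pair the twin of each interior point with the next point of the path. Pair every other integer point with its twin. This clustering costs at most $2n^{1/p}$, so the algorithm returns one of cost at most $2n^{1-\epsilon}=o(\Lambda)$.

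If 1 and $i$ are not connected, their components each have an odd number of points. Some pair must join two components, and the cost is at least $(\Lambda-1)/2$.

Running the test for all $i$ in parallel distinguishes one cycle from two. For $\delta=1/(2c+4)$ the local memory is $O(\sqrt N)$, so the conjecture gives $\Omega(\log N)=\Omega(\log n)$ rounds. □
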